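# Shielding CUPED from Silent Data Loss in Other Arms: The Two Confidence Limits Must Split the Multi-Arm Gain

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multi-arm A/B test, centering CUPED at the covariate mean of all arms reduces the variance of a pairwise comparison. It also lets a logging fault in an unrelated arm invalidate that comparison. This paper determines how much of the gain can be kept by confidence limits that stay asymptotically valid whatever records the other arms lose. We assume independent assignment, bounded fourth moments, and that the number of exposed users is known only through the log.

We construct such lower and upper limits and show that, on intact logs, their variance gains add up to exactly the original gain. On average, each keeps one half. We then bound the power of every procedure with this guarantee, and the bound splits the gain according to the two semivariances of the conditional treatment effect. Our limits attain the bound when conditional means are linear and the covariate determines individual effects. In that case we also find a threshold. If at most $f$ of $J\to\infty$ equal-sized other arms lose records, protection is free for $f\ll\sqrt J$, while for $f\gg\sqrt J$ it costs as much as distrusting every other arm.

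## 1 Introduction

Online experiments often compare several treatments with one control, and platforms commonly sharpen these comparisons with CUPED [4] or regression adjustment [13]. Zhang et al. [19] recently asked which users should supply the covariate mean in such an adjustment. They showed that the *global* mean, taken over all arms, is asymptotically at least as efficient as the *local* mean, taken over the two compared arms. In one of their evaluations it raises power from 36% to 68%. Global centering is also recommended for clinical trials [18].

Zhang et al. fit a separate slope in each arm so that one arm is shielded from data anomalies in another. Global centering undoes this protection. If a third treatment crashes for some heavy users before their exposure is recorded, the global mean shifts, and so does a comparison between two healthy arms. Platforms look for such faults with sample ratio mismatch checks [5]. Among $m$ users, however, a loss of order $\sqrt m$ can escape these checks while moving the estimate on the scale of its standard error. Can a better procedure deliver both the shield and the gain?

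Earlier work gives partial guidance. External data with unrestricted bias typically cannot add power under strict error control [11]. Bounds for missing outcomes [8, 12], and recent work on adaptive intervals [14] and signal loss [16], concern missingness in the sample under study. Closest to this paper is the theory of one-sided inference under convex restrictions, developed by Rieder [15] and Armstrong and Kolesár [1, 2]. In particular, Ketz and McCloskey [10, Proposition 2] show that, in a finite-dimensional Gaussian model with nuisance parameters of known sign, the optimal one-sided limit uses only a subset of the auxiliary statistics.

We build on that principle. Our setting adds a finite-population target, a general covariate distribution, and losses of unrestricted size. In Section 6 the set of possible faults is also nonconvex. Our contributions are the following.

- We bound from below the error of screening the other arms and then centering globally. The bound covers every check based on arm labels and covariates (Section 3).
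- We construct shielded confidence limits whose variance gains sum exactly to the gain in [19], without an outcome model (Section 4).
- We bound the power of all shielded procedures under lost records, spurious records, or both (Section 5).
- We locate the threshold of $\sqrt J$ faulty arms (Section 6). We also show that shielding against loss in the compared treatment arm can remove the entire benefit of CUPED (Section 7).

The screening bound, the threshold, and exact attainment of the bound in Section 5 assume linear conditional means and individual effects determined by the covariate.

## 2 Preliminaries

### 2.1 Design-Based Framework

There are $m$ users. User $i$ has a fixed covariate $Z_i\in\mathbb R^d$ and fixed potential outcomes $W_i(0),\dots,W_i(J+1)$. Arms 0 and 1 are *compared*, and the other $J\ge1$ arms are *auxiliary*. Assignments $A_i$ are independent, with known fixed probabilities $q_k>0$. Put
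$$p=q_0+q_1,\qquad \gamma=\frac{1-p}{p},\qquad I_i=\mathbb I(A_i\le1),\qquad n=\sum_i I_i .$$
Each auxiliary arm has probability $(1-p)/J$. Writing $\langle\cdot\rangle$ for the average over all users, the target is $\tau=\langle W(1)-W(0)\rangle$.

For $k=0,1$, let $\lambda_k$ and $e_i(k)$ be the slope and residuals of the population least-squares regression of $W(k)$ on $(1,Z)$. Define
$$h_i=(\lambda_1-\lambda_0)^\top(Z_i-\langle Z\rangle),\qquad S_{\tau,z}^2=\langle(e(1)-e(0))^2\rangle .$$
We consider populations that satisfy two conditions for some constant $B$.

**Condition 1.** $\langle\|Z\|^4+W(0)^4+W(1)^4\rangle\le B$.

**Condition 2.** The smallest eigenvalue of the covariance matrix of $Z$, and both $\langle e(0)^2\rangle$ and $\langle e(1)^2\rangle$, are at least $1/B$.

The analyst sees a *log*, an unordered collection of records $O_i=(A_i,Z_i,W_i)$ with $W_i=W_i(A_i)$, and is not told $m$. This models experiments in which users are assigned by hashing and counted when they trigger an exposure event. It differs from the fixed arm sizes of [19]. If those sizes were known independently of the log, any loss would be visible.

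Throughout, $x_+=\max(x,0)$, $x_-=\max(-x,0)$, $0<\alpha<1/2$, and $z_\alpha=\Phi^{-1}(1-\alpha)$.

### 2.2 Local and Global CUPED

Let $\widehat\lambda_k$ and $\widehat e_i$ be the within-arm least-squares slopes and residuals. Let $\overline Z_{0,1}$ be the covariate mean of the compared arms. The local estimator of [19] is
$$\widehat\tau_2=\overline W_1-\widehat\lambda_1^\top(\overline Z_1-\overline Z_{0,1})-\overline W_0+\widehat\lambda_0^\top(\overline Z_0-\overline Z_{0,1}).$$
The global estimator $\widehat\tau_1$ replaces $\overline Z_{0,1}$ by the mean over the whole log. Set
$$\widehat h_i=(\widehat\lambda_1-\widehat\lambda_0)^\top(Z_i-\overline Z_{0,1}),\qquad
\widehat\varepsilon_i=\Big(\frac{\mathbb I(A_i=1)}{q_1}-\frac{\mathbb I(A_i=0)}{q_0}\Big)\widehat e_i .$$
Up to asymptotically negligible factors, the standard variance estimator is $\widehat\sigma_1^2=(p/n)^2\sum_iI_i\widehat\varepsilon_i^2$. Theorem 6.1 of [19] identifies the gain from global centering, in $m$ times the asymptotic variance, as $\gamma\langle h^2\rangle$.

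### 2.3 Shielding and Power

We consider two faults. *Loss* deletes any set of auxiliary records. *Padding* adds any finite set of records carrying auxiliary labels. A fault may be random and may depend on the population and on all assignments.

A lower confidence limit $L$, computed from the log, is **shielded** against a class of faults if, for every $B$,
$$\limsup_{m\to\infty}\ \sup\ \Pr(L>\tau)\le\alpha .$$
The supremum runs over faults in the class and over populations of size $m$ satisfying Conditions 1–2. Upper limits are treated symmetrically.

We measure efficiency on intact logs from typical populations. A *reference law* $P$ is a distribution of $X=(Z,W(0),W(1),\dots)$ under which $Z,W(0),W(1)$ have finite fourth moments, $\mathrm{cov}(Z)$ is nonsingular, and $\mathbb E\,\mathrm{var}(W(k)\mid Z)>0$ for $k=0,1$. Under $\mathbb P_m$, a Poisson($m$) number of users is drawn independently from $P$ and the log is intact. For $t>0$, the power of $L$ is
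$$\Pi(L,t)=\limsup_{m\to\infty}\mathbb P_m\big(L>\tau-t/\sqrt m\big),$$
where $\tau$ is still the effect in the realized finite population.

For a reference law, let $\mu_k=\mathbb E[W(k)\mid Z]$, $e(k)=W(k)-\mu_k$, $\tau_P=\mathbb E[W(1)-W(0)]$, and $h=\mu_1-\mu_0-\tau_P$. Define
$$V=\frac{\mathbb Ee(1)^2}{q_1}+\frac{\mathbb Ee(0)^2}{q_0}-\mathbb E(e(1)-e(0))^2,\qquad G_\pm=\gamma\,\mathbb Eh_\pm^2,\qquad G=G_++G_- .$$
Since $p<1$, Cauchy–Schwarz gives $V>0$. Some results use two further conditions.

**Condition 3.** $\mu_0$ and $\mu_1$ are affine in $Z$.

**Condition 4.** $W(1)-W(0)$ is a function of $Z$.

Condition 3 is automatic for a categorical covariate coded by indicators. Given Condition 3, Condition 4 describes the case in which the standard variance estimator is consistent. These two conditions are never needed for validity.

## 3 Screening the Auxiliary Arms

A natural policy is to check the log and use $\widehat\tau_1$ if the check passes. The following result covers count tests, covariate balance tests, and any combination of them.

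**Theorem 3.1.** *Let $P$ satisfy Conditions 3–4, with $G_->0$. Consider any check that depends only on the logged arm labels and covariates, and whose limiting false-alarm probability under $\mathbb P_m$ is at most $\beta\in(0,1)$. Then, for some $B$,*
$$\limsup_{m\to\infty}\ \sup\ \Pr\big(\text{check passes},\ \widehat\tau_1-z_\alpha\widehat\sigma_1>\tau\big)\ \ge\ \sup_{b>0}\ \Phi(z_\beta-b)\,\Phi\Big(b\sqrt{G_-/V}-z_\alpha\Big),$$
*where the first supremum is over losses and populations satisfying Conditions 1–2.*

The right side tends to one as $\beta\to0$. Table 1 evaluates it at a fixed alarm level.

**Table 1.** Lower bounds on the worst-case error for $\alpha=2.5\%$ and $\beta=0.1\%$, taking $b=2.7$.

| $G_-/V$ | 0.10 | 0.25 | 0.50 |
|---|---|---|---|
| Error at least | 8.7% | 17.6% | 31.2% |

In summary, screening alone does not restore the shield.

## 4 Construction of Shielded Confidence Limits

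Deleting records can move a mean in either direction, but it can only lower a sum of nonnegative terms. A lower limit can therefore safely use the auxiliary users whose predicted effect is above average, and an upper limit can use the others.

For a function $\psi$, let $\widehat g_i=\widehat h_i-\psi(\widehat h_i)$ and define
$$\widehat\tau_\psi=\widehat\tau_2+\frac pn\Big\{\sum_{\text{auxiliary records}}\psi(\widehat h_i)-\gamma\sum_{\text{compared records}}\psi(\widehat h_i)\Big\},$$
$$\widehat\sigma_\psi^2=\frac{p^2}{n^2}\sum_{\text{compared records}}\Big\{p\,\widehat\varepsilon_i^2+(1-p)\big(\widehat\varepsilon_i+\widehat g_i/p\big)^2\Big\}.$$
We use four choices:
$$\psi_{\rm loc}(x)=0,\qquad\psi_{\rm glob}(x)=x,\qquad\psi_L(x)=x_+,\qquad\psi_U(x)=-x_- .$$
The first gives $\widehat\tau_2$. On intact logs, the second is asymptotically equivalent to $\widehat\tau_1$. With $g_i=h_i-\psi(h_i)$, put
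$$V_\psi=\frac{\langle e(1)^2\rangle}{q_1}+\frac{\langle e(0)^2\rangle}{q_0}-S_{\tau,z}^2+\gamma\langle g^2\rangle+2\gamma\big\langle(e(1)-e(0))g\big\rangle. \tag{1}$$

**Theorem 4.1.**

*(a) The limits $\widehat\tau_L-z_\alpha\widehat\sigma_L$ and $\widehat\tau_U+z_\alpha\widehat\sigma_U$ are shielded against loss. Interchanging $\psi_L$ and $\psi_U$ gives limits shielded against padding. The local limits are shielded against both faults together.*

*(b) Under Conditions 1–2 and with an intact log, each of the four choices satisfies*
$$\sqrt{m/V_\psi}\,(\widehat\tau_\psi-\tau)\xrightarrow{d}N(0,1),\qquad m\widehat\sigma_\psi^2=V_\psi+S_{\tau,z}^2+o_P(1).$$
*Moreover, in every such population,*
$$(V_{\rm loc}-V_L)+(V_{\rm loc}-V_U)=V_{\rm loc}-V_{\rm glob}=\gamma\langle h^2\rangle. \tag{2}$$

Global centering gives the whole gain to both ends of a confidence interval. By (2), the shielded ends divide it between them.

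A large actual loss can make these limits very conservative. As in [10], one can guard against this by reporting the larger of the shielded lower limit at level $\alpha-\eta$ and the local one at a small level $\eta$. A union bound shows that the result is still shielded.

## 5 The Efficiency Bound

A better procedure might test for loss, fit nonlinear models, or use the auxiliary outcomes. Our main theorem limits all of these at once.

**Theorem 5.1.** *Let $P$ be any reference law, and let $L$ be shielded against one of the classes in Table 2. For every $t>0$,*
$$\Pi(L,t)\le\Phi\big(t/\sqrt{V^*}-z_\alpha\big). \tag{3}$$
*The symmetric statement holds for upper limits. Under Condition 3, the variance $V_\psi$ of the corresponding estimator in Section 4 converges in $\mathbb P_m$-probability to $V^*$. Under Conditions 3–4, its confidence limit attains (3) for all $t>0$.*

**Table 2.** The variance $V^*$ in the power bound.

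| Faults in auxiliary arms | Lower limit | Upper limit |
|---|---|---|
| None | $V$ | $V$ |
| Loss | $V+G_-$ | $V+G_+$ |
| Padding | $V+G_+$ | $V+G_-$ |
| Loss and padding | $V+G$ | $V+G$ |

Under loss, the two entries average to $V+G/2$ for every reference law. Thus **at most half of the gain survives on average over the two directions**. The proof deletes only $O_P(\sqrt m)$ records, so under Conditions 3–4 such small losses already cost as much as unrestricted ones.

If Condition 3 holds but Condition 4 fails, our estimators still have variance $V^*$. Their reported variance then exceeds it by $S_{\tau,z}^2$, just as for the global estimator in [19], and we do not claim that the limits attain (3).

The split depends on skewness, as Table 3 shows. When a small group of users benefits most, the lower limit used for a launch decision keeps most of the gain.

**Table 3.** Shares of the gain retained under loss, when $h$ is an increasing affine function of a scalar $Z$.

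| Law of $Z$ | Lower limit, $G_+/G$ | Upper limit, $G_-/G$ |
|---|---|---|
| Symmetric | $1/2$ | $1/2$ |
| Exponential | $2/e\approx0.74$ | $1-2/e\approx0.26$ |
| Bernoulli($r$) | $1-r$ | $r$ |

The theorem also applies to two-stage sampling with independent selection, where [19] treats non-participants as a hidden third arm. A roster that may omit eligible non-participants corresponds to loss, and one that may include ineligible users corresponds to padding. If both errors are possible, then under Conditions 3–4 the corrected split-sample analysis of [19] already attains the bound.

## 6 Many Auxiliary Arms

A platform may have many auxiliary arms, or many buckets of non-participants, and expect only a few to be faulty. Let $\pi_{J,f}(t)$ be the supremum of $\Pi(L,t)$ over limits shielded against loss in at most $f$ auxiliary arms of unknown identity. Here $m\to\infty$ first, with $J$ and $f$ fixed.

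**Theorem 6.1.** *Fix $q_0$, $q_1$, $t>0$, and a reference law satisfying Conditions 3–4. As $J\to\infty$ with $1\le f\le J$,*
$$\pi_{J,f}(t)\longrightarrow\begin{cases}\Phi\big(t/\sqrt V-z_\alpha\big)&\text{if } f/\sqrt J\to0,\\[2pt] \Phi\big(t/\sqrt{V+G_-}-z_\alpha\big)&\text{if } f/\sqrt J\to\infty.\end{cases}$$

For example, $f\approx J^{2/3}$ faulty arms carry a vanishing share of the traffic. Yet knowing that all the remaining arms are healthy gives no asymptotic benefit. Below the threshold, clipping the arm totals in the manner of Huber [9] recovers the full gain. Above it, the proof uses the random-subset argument familiar from sparse signal detection [3].

## 7 Loss in the Treatment Arm

So far the compared arms have been intact. Now restrict attention to populations with nonnegative outcomes, such as revenue, and allow the loss of any record outside the control arm.

**Theorem 7.1.** *Let the reference law have nonnegative outcomes, $\tau_P\ge0$, and $\Pr(W(1)=0\mid Z)>0$ almost surely. Every lower limit shielded against such losses satisfies (3) with*
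$$V^*=\frac{\mathbb EW(1)^2}{q_1}+\frac{\mathbb E(W(0)+\tau_P)^2}{q_0}-\mathrm{var}(W(1)-W(0)).$$
*If $W(1)=W(0)$ almost surely, a shielded limit that ignores the covariates attains this bound.*

The covariate does not appear in $V^*$. When $W(1)=W(0)$, the bound is $(q_0^{-1}+q_1^{-1})\mathbb EW(0)^2$, which exceeds even the variance of the unadjusted difference in means.

## 8 Conclusions

Under independent assignment with an unknown number of exposed users, the results support three recommendations.

- **Use a different adjustment at each end of the interval.** This protects a comparison against arbitrary loss in other arms and keeps half of the multi-arm gain on average. Under Conditions 3–4 it is optimal.
- **Compare the number of suspect arms with $\sqrt J$.** Under the same conditions, a small faulty fraction is not enough to recover the full gain.
- **Secure the logs of the compared arms.** For nonnegative metrics with zeros, covariates need not compensate for possible loss there.

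All guarantees are asymptotic, and the tables evaluate formulas rather than report experiments. We have not determined the window $f\asymp\sqrt J$, or the best attainable power when Condition 4 fails.

## A Appendix

We begin with two lemmas. We also use the following consequence of the Neyman–Pearson lemma and Le Cam's lemmas [17, Chapters 6 and 15].

**Testing bound.** Suppose $\log(d\mathbb Q_m/d\mathbb P_m)\xrightarrow{d}N(-\rho^2/2,\rho^2)$ under $\mathbb P_m$. Then the two sequences are mutually contiguous. Events with limiting probability at most $\alpha$ under either sequence have limiting probability at most $\Phi(\rho-z_\alpha)$ under the other.

**Lemma A.1.** *Let $\varepsilon_i=\mathbb I(A_i=1)e_i(1)/q_1-\mathbb I(A_i=0)e_i(0)/q_0$ and $\zeta_i=\varepsilon_i+I_ig_i/p$. Along any sequence of populations satisfying Conditions 1–2, with intact logs, each of the four choices of $\psi$ satisfies*
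$$\sqrt m(\widehat\tau_\psi-\tau)=m^{-1/2}\sum_i(\zeta_i-\mathbb E\zeta_i)+o_P(1).$$
*Also, $\widehat\tau_1-\widehat\tau_{\rm glob}=O_P(1/m)$.*

**Proof.** The conditions bound $\lambda_k$ and the average fourth powers of $e(k)$ and $h$. By Chebyshev's inequality, arm proportions and within-arm first and second moments differ from their population values by $O_P(m^{-1/2})$. Hence $\widehat\lambda_k-\lambda_k=O_P(m^{-1/2})$. Since $\langle e(k)\rangle=\langle h\rangle=0$, substitution gives
$$\widehat\tau_2-\tau=m^{-1}\sum_i(\varepsilon_i+I_ih_i/p)+O_P(1/m).$$

With $x_i=(1,Z_i)$, we have $\widehat h_i=h_i+\widehat\theta^\top x_i/\sqrt m$ for some $\widehat\theta=O_P(1)$. Consider
$$F(\theta)=m^{-1/2}\sum_i(1-I_i/p)\big\{\psi(h_i+\theta^\top x_i/\sqrt m)-\psi(h_i)\big\}.$$
Because $\psi$ is 1-Lipschitz, $F(\theta)$ has mean zero and variance $O(1/m)$ for each fixed $\theta$. Also, $F$ is Lipschitz with the bounded constant $\langle\|x\|\rangle/p$. A finite net shows that $F\to0$ in probability uniformly on each ball, so $F(\widehat\theta)=o_P(1)$. Therefore
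$$\widehat\tau_\psi-\tau=m^{-1}\sum_i\{\zeta_i+\psi(h_i)\}+o_P(m^{-1/2}).$$
The expansion follows from $\sum_i\mathbb E\zeta_i=\sum_ig_i=-\sum_i\psi(h_i)$.

Finally, $\sum_iI_i\widehat h_i=0$, so $\widehat\tau_1-\widehat\tau_{\rm glob}=(1/m-p/n)\sum_i\widehat h_i=O_P(1/m)$. ∎

For the next lemma, let $X\sim P$ and $A$ be independent. Write $O=(A,Z,W(A))$, let $P_O$ be its law, and put $D=W(1)-W(0)-\tau_P$.

**Lemma A.2.** *Let $\varphi(O)$ be square integrable, and let $|u^*(O)|\le H(Z)$ for a finite measurable $H$. Suppose that*

1. *$\sum_kq_k\varphi(k,z,w_k)=w_1-w_0-\tau_P$ identically;*
2. *$u^*\varphi=0$;*
3. *$\mathbb E[u^*-\varphi\mid A=k,Z]$ does not depend on $k$.*

*Let $L$ be shielded against faults that delete records with $u^*>0$ and add records with $u^*<0$. Then (3) holds with $V^*=\mathbb E(\varphi-D)^2$, provided this is positive.*

**Proof.** We construct populations with faulty logs that resemble $\mathbb P_m$ but have a smaller effect.

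**Step 1: bounded directions.** Put
$$D_o=\mathbb E[D\mid O],\qquad\omega^2=\mathbb E(D-D_o)^2,\qquad v^*=\varphi-D_o ,$$
so that $V^*=\mathbb Ev^{*2}+\omega^2$. Since $\mathbb E[D_o\mid A,Z]=h(Z)$, assumption 3 also holds with $v^*$ in place of $\varphi$.

Write $v^*=a+r$ with $a=\mathbb E[v^*\mid A,Z]$. For $T>0$, let $\chi_T=\mathbb I\{H(Z)+\max_k|a(k,Z)|\le T\}$ and $r_T=r\,\mathbb I(|r|\le T)$. Define
$$u=u^*\chi_T,\qquad v=a\chi_T+r_T-\mathbb E[r_T\mid A,Z].$$
These functions are bounded, $u\varphi=0$, and $v\to v^*$ in $L^2$ as $T\to\infty$. Moreover, $\bar s(Z)=\mathbb E[u-v\mid A=k,Z]$ does not depend on $k$.

Let $P'$ give each pair $(Z,W(k))$ the same law as $P$ does, with the potential outcomes independent given $Z$. Write $\mathbb E'$ for its expectation. The bounded function
$$s(X)=\bar s(Z)+\sum_k\big\{(u-v)(k,Z,W(k))-\bar s(Z)\big\}$$
satisfies $\mathbb E'[s\mid O]=u-v$.

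**Step 2: the faulty experiment.** Take $c>0$ and $K>c(\|s\|_\infty+\|u\|_\infty+\|v\|_\infty)$. Under $\mathbb Q_m$, the population is the union of two independent Poisson processes:

- a *base* with intensity $(m-K\sqrt m)P$;
- an *extra part* with intensity $\sqrt m(K+cs)P'$.

The extra records have intensity $\sqrt m\{K+c(u-v)\}P_O$. Delete each of them independently with probability $cu_+/\{K+c(u-v)\}$. Then add an independent Poisson set of records with intensity $c\sqrt m\,u_-P_O$. The resulting log is Poisson with intensity
$$(m-c\sqrt m\,v)P_O. \tag{4}$$

These faults are permitted. With probability tending to one, the population has size at least $m/2$ and satisfies Conditions 1–2 for a constant $B$ depending only on $P$. Conditioning on the population therefore gives
$$\mathbb Q_m(L>\tau)\le\alpha+o(1). \tag{5}$$
We realize $\mathbb P_m$ with the same base, an extra part of intensity $K\sqrt mP$, and no fault.

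**Step 3: the finite-population target.** Define
$$\Delta=m^{-1/2}\sum_{\rm log}D_o,\qquad\xi=m^{-1/2}\sum_{\rm base}(D-D_o).$$
Sums over the extra users, or over the logged records outside the base, converge to their means after division by $\sqrt m$. The population size divided by $m$ tends to one. As $\mathbb ED=\mathbb E'D=\mathbb ED_o=0$, it follows that
$$\sqrt m(\tau-\tau_P)=\Delta+\xi+\kappa+o_P(1), \tag{6}$$
where $\kappa=0$ under $\mathbb P_m$ and $\kappa=c\,\mathbb E'[sD]+c\,\mathbb E[vD_o]$ under $\mathbb Q_m$. Assumptions 1 and 2 give
$$\mathbb E'[sD]=\mathbb E'[s\varphi]=\mathbb E[(u-v)\varphi]=-\mathbb E[v\varphi].$$
Thus $\kappa=-c\,\mathbb E[vv^*]$ under $\mathbb Q_m$.

Condition on the base records and on everything outside the base. This determines the log. The summands of $\xi$ are then independent and centered, and their total conditional variance tends to $\omega^2$ in probability. For each $\delta>0$, their Lindeberg sum has expectation at most
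$$\mathbb E\big[(D-D_o)^2\,\mathbb I(|D-D_o|>\delta\sqrt m)\big]\to0 .$$
Under both experiments, the conditional law of $\xi$ therefore converges weakly, in probability, to $N(0,\omega^2)$.

**Step 4: reduction to testing.** Fix $t<\bar t<t'$. For large $T$, choose $c=t'/(\mathbb E[vv^*]+\omega^2)>0$, so that $\kappa=c\omega^2-t'$ under $\mathbb Q_m$.

Let $\Lambda=\sqrt m(L-\tau_P)-\Delta$, which is a function of the log, and let $N$ be an independent standard normal variable. By (5), (6), and the conditional limit of $\xi$,
$$\mathbb P_m(L>\tau-t/\sqrt m)\le\mathbb P_m(\Lambda>\omega N-\bar t)+o(1),$$
$$\mathbb Q_m\big(\Lambda>\omega(N+c\omega)-\bar t\big)\le\alpha+o(1). \tag{7}$$
The gaps between $t,\bar t,t'$ absorb the remainders, including when $\omega=0$.

Hence $\{\Lambda>\omega y-\bar t\}$ is a test of asymptotic level $\alpha$ based on the pair (log, $y$). Its null hypothesis is $\mathbb Q_m\otimes N(c\omega,1)$ and its alternative is $\mathbb P_m\otimes N(0,1)$. By (4), the log-likelihood ratio of the records is
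$$\sum_{\rm log}\log(1-cv/\sqrt m)+c\sqrt m\,\mathbb Ev .$$
Since $v$ is bounded, this converges under $\mathbb P_m$ to $N(-c^2\mathbb Ev^2/2,\,c^2\mathbb Ev^2)$. The testing bound yields
$$\Pi(L,t)\le\Phi\big(c\sqrt{\mathbb Ev^2+\omega^2}-z_\alpha\big).$$
Let $T\to\infty$ and then $t'\downarrow t$. ∎

### A.1 Proof of Theorem 3.1

For a reference law, write $I=\mathbb I(A\le1)$ and $\varepsilon=\mathbb I(A=1)e(1)/q_1-\mathbb I(A=0)e(0)/q_0$. Condition 4 gives $D=D_o=h$, $\xi=0$, and $\mathbb E\varepsilon^2=V$. Set
$$\varphi=\varepsilon+h+(1-I/p)h_-,\qquad \tilde h=h_-\mathbb I(h_-\le T),\qquad u=(1-I)\tilde h/p,\qquad v=(1-I/p)\tilde h .$$
Then $\varphi$ satisfies assumption 1 of Lemma A.2, $u\varphi=0$, and $u-v=\gamma\tilde h$. Steps 2–3 of that lemma therefore apply with $s=\gamma\tilde h$, and the fault is a loss. Here $\mathbb E[vv^*]=\mathbb Ev^2=\gamma\mathbb E\tilde h^2=:G_T$, which is positive for large $T$. Choose $c=b/\sqrt{G_T}$, so that $\kappa=-b\sqrt{G_T}$.

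Under $\mathbb P_m$ and Condition 3, the fitted slopes are within $O_P(m^{-1/2})$ of those of $\mu_0,\mu_1$. Substitution gives
$$\sqrt m(\widehat\tau_1-\tau_P)=\Delta+m^{-1/2}\sum_{\rm log}\varepsilon+o_P(1),\qquad m\widehat\sigma_1^2=V+o_P(1).$$
Both statements concern only the log, so they hold under $\mathbb Q_m$ by contiguity. By (6), under $\mathbb Q_m$,
$$\sqrt m(\widehat\tau_1-\tau)=m^{-1/2}\sum_{\rm log}\varepsilon+b\sqrt{G_T}+o_P(1).$$

Since $v$ depends only on $(A,Z)$, the logged outcomes, given the logged labels and covariates, are independent with their usual conditional laws. The Lindeberg argument of Step 3 shows that the normalized sum is conditionally asymptotically $N(0,V)$. It is therefore asymptotically independent of the check.

By the testing bound with $\rho=b$, the check passes under $\mathbb Q_m$ with probability at least $\Phi(z_\beta-b)-o(1)$. The joint event in the theorem thus has probability at least
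$$\Phi(z_\beta-b)\,\Phi\big(b\sqrt{G_T/V}-z_\alpha\big)-o(1).$$
The worst case is at least this average over populations and losses. Letting $T\to\infty$ finishes the proof. ∎

### A.2 Proof of Theorem 4.1

**Part (b).** Direct calculation shows that $m^{-1}\sum_i\mathrm{var}(\zeta_i)$ equals (1). We check that it is bounded away from zero. Since $\zeta_i=0$ with probability at least $1-p$,
$$V_\psi\ge(1-p)\langle\mathbb E\zeta^2\rangle\ge\frac{1-p}{q_1}\big\langle(e(1)+q_1g/p)^2\big\rangle .$$
Suppose the right side tends to zero along a subsequence. Take the inner product of $e(1)+q_1g/p$ with $h$, and use $\langle e(1)h\rangle=0$ and $gh=g^2$. This gives $\langle g^2\rangle\to0$. Then $\langle e(1)^2\rangle\to0$, contradicting Condition 2. Lemma A.1 and Lyapunov's theorem now give asymptotic normality.

The mean squared errors of $\widehat\varepsilon_i$ and $\widehat g_i$, averaged over users, are $O_P(1/m)$. Hence
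$$m\widehat\sigma_\psi^2=m^{-1}\sum_i\{p\varepsilon_i^2+(1-p)\zeta_i^2\}+o_P(1).$$
This average has expectation $V_\psi+S_{\tau,z}^2$ and variance $O(1/m)$.

The values of $g$ for the choices $L$, $U$, loc, and glob are $-h_-$, $h_+$, $h$, and $0$. Identity (2) follows from (1), because $h_+-h_-=h$, $h_+^2+h_-^2=h^2$, and $\langle e(k)h\rangle=0$.

**Part (a).** The quantities $n$, $\widehat\tau_2$, $\widehat\sigma_\psi$, and the fitted function $\widehat h$ depend only on the compared arms. For every assignment, loss can therefore only decrease $\widehat\tau_L$ and only increase $\widehat\tau_U$. Padding has the opposite effects, and neither fault changes $\widehat\tau_{\rm loc}$.

Each error probability is thus at most its value on the intact log. By part (b), that value is at most $\alpha+o(1)$ along every sequence of populations satisfying Conditions 1–2, and hence uniformly. ∎

### A.3 Proof of Theorem 5.1

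For the four rows of Table 2, take $g=0,\ -h_-,\ h_+,\ h$, respectively, and set
$$\varphi=\varepsilon+h-(1-I/p)g,\qquad u^*=-(1-I)g/p .$$
Assumption 1 of Lemma A.2 holds because $e(1)-e(0)+h=D$. On the compared arms $u^*=0$, and on the auxiliary arms $u^*\varphi=-g(h-g)/p=0$. This verifies assumption 2. For assumption 3,
$$\mathbb E[u^*-\varphi\mid A,Z]=-h-\gamma g .$$
In the four cases, $u^*$ is zero, nonnegative, nonpositive, and of either sign, which matches the permitted faults. Since $\mathbb E[e(k)\mid Z]=0$, we have $\mathbb E(\varphi-D)^2=V+\gamma\mathbb Eg^2$. This proves (3). Negating all outcomes gives the result for upper limits.

Under Condition 3, the law of large numbers shows that the finite-population regression coefficients converge to those of $\mu_0,\mu_1$. Because $\psi$ is Lipschitz, the last term of (1) tends to zero and $V_\psi\to V+\gamma\mathbb Eg^2$ in probability. Under Condition 4, also $S_{\tau,z}^2\to0$. Applying Theorem 4.1(b) conditionally on the population gives equality in (3). ∎

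### A.4 Proof of Theorem 6.1

By Theorem 5.1, $\pi_{J,f}(t)$ always lies between the two stated limits. One inequality remains in each regime.

**Few faulty arms.** Fix $\eta\in(0,\alpha)$ and put $M^2=3/(p\eta)^3$. Let $[y]_M$ denote $y$ clipped to $[-M,M]$. Define
$$a^2=\frac\gamma J\sum_iI_i\widehat h_i^2,\qquad Y_j=\frac1a\sum_{\text{records in auxiliary arm }j}\widehat h_i ,$$
with $Y_j=0$ if $a=0$, and set
$$L=\widehat\tau_2+\frac{pa}{n}\Big\{\sum_j[Y_j]_M-2Mf-\eta\sqrt J\Big\}-z_{\alpha-\eta}\widehat\sigma_1 .$$
Faults in $f$ arms change the clipped sum by at most $2Mf$. With $R=J^{-1/2}\sum_j(Y_j-[Y_j]_M)$, it follows that
$$L\le\widehat\tau_{\rm glob}-z_{\alpha-\eta}\widehat\sigma_1-\frac{pa\sqrt J}{n}(R+\eta), \tag{8}$$
where the right side is computed on the intact log. On that log, $\sum_iI_i\widehat h_i=0$ and the expansion of $\widehat h_i$ in Lemma A.1 give
$$aY_j=\sum_i\{\mathbb I(A_i=j)-\gamma I_i/J\}h_i+O_P(1).$$

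Pass to a subsequence along which $\langle h^2\rangle$ converges. If the limit is zero, then $a$ and each $aY_j$ are $o_P(\sqrt m)$, so the last term of (8) is $o_P(m^{-1/2})$.

Otherwise, $(Y_j)$ converges to a centered Gaussian vector with variances $1+\gamma/J$ and covariances $\gamma/J$. Gebelein's inequality [6] states that square-integrable functions of two jointly Gaussian variables have absolute correlation at most that of the variables. The function $y-[y]_M$ is odd, and its square is at most $y^4/M^2$. In the Gaussian limit, therefore,
$$\mathbb ER^2\le(1+\gamma)\cdot3(1+\gamma)^2/M^2=\eta^3 .$$
Thus $\Pr(|R|\ge\eta)\le\eta+o(1)$. In both cases, (8) and Theorem 4.1(b) show that $L$ is shielded.

For power, assume $G>0$, since otherwise the two limits coincide. Under $\mathbb P_m$ we have $pa\sqrt{Jm}/n\to\sqrt{pG}$ in probability. Restricting to $|R|<\eta$ gives
$$\Pi(L,t)\ge\Phi\Big(\frac{t-2\sqrt{pG}\,(\eta+Mf/\sqrt J)}{\sqrt V}-z_{\alpha-\eta}\Big)-\eta .$$
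Let $J\to\infty$ with $f/\sqrt J\to0$, and then let $\eta\downarrow0$.

**Many faulty arms.** Use the construction of Lemma A.2 with the functions of Section A.3 for $g=-h_-$. For each set $F$ of $f$ auxiliary arms, define $\mathbb Q_m^F$ by multiplying the deletion probabilities by $J/f$ in the arms of $F$ and by zero elsewhere. Enlarge $K$ so that these remain probabilities.

The function $u$ is the same function of $Z$ in every auxiliary arm, so the intensity of deleted covariates is unchanged. Under Condition 4, $D_o=h(Z)$ and $\omega=0$. Hence $\kappa$ is unchanged, and (7) holds for every $\mathbb Q_m^F$. It then holds for their uniform mixture $\overline{\mathbb Q}_m$.

Let $\nu$ be the intensity (4). Under $\mathbb Q_m^F$ the log has intensity
$$\nu_F=\nu-c\sqrt m\,u\,\{J\,\mathbb I(A\in F)/f-1\}P_O .$$
The likelihood ratios of these Poisson logs satisfy
$$\mathbb E_{\mathbb Q_m}\Big[\frac{d\mathbb Q_m^F}{d\mathbb Q_m}\frac{d\mathbb Q_m^{F'}}{d\mathbb Q_m}\Big]
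=\exp\int\Big(\frac{d\nu_F}{d\nu}-1\Big)\Big(\frac{d\nu_{F'}}{d\nu}-1\Big)d\nu
\ \longrightarrow\ \exp\Big\{b\Big(\frac{J|F\cap F'|}{f^2}-1\Big)\Big\},$$
where $b=c^2\mathbb Eu^2\le c^2G_-/p$. For large $T$ and $t'$ near $t$, we have $c\le2t/V$. Hence $b\le b_0:=4t^2G_-/(pV^2)$, which does not depend on $J$.

For independent uniform $F,F'$, the overlap is hypergeometric. Its moment generating function is at most that of a Binomial$(f,f/J)$ variable [7, Theorem 4]. With $x=J/f^2$, this yields
$$\limsup_m\chi^2(\overline{\mathbb Q}_m\,\|\,\mathbb Q_m)\le\exp\Big\{\frac{e^{b_0x}-1-b_0x}{x}\Big\}-1=:\delta_J^2 .$$
If $f/\sqrt J\to\infty$, then $\delta_J\to0$. Total variation is at most the square root of $\chi^2$, so (7) holds under $\mathbb Q_m$ with $\alpha+\delta_J$ in place of $\alpha$. The rest of Step 4 gives
$$\pi_{J,f}(t)\le\Phi\big(t/\sqrt{V+G_-}-z_{\alpha+\delta_J}\big).$$
Letting $J\to\infty$ completes the proof. ∎

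### A.5 Proof of Theorem 7.1

**The bound.** Take
$$\varphi=\mathbb I(A=1)W/q_1-\mathbb I(A=0)(W+\tau_P)/q_0,\qquad \ell(Z)=(\mu_0+\tau_P)/q_0\ge0 .$$
Let $u^*=0$ on arm 0 and $u^*=\ell(Z)$ on the auxiliary arms. On arm 1, let
$$u^*=\Big(\ell(Z)+\frac{\mu_1}{q_1}\Big)\frac{\mathbb I(W=0)}{\Pr(W(1)=0\mid Z)} .$$
Assumption 1 of Lemma A.2 is immediate. Also $u^*\ge0$, $u^*\varphi=0$, and $\mathbb E[u^*-\varphi\mid A,Z]=\ell(Z)$. The populations constructed in that lemma have nonnegative outcomes, so it applies. Finally, $\mathbb E(\varphi-D)^2=\mathbb E\varphi^2-\mathbb ED^2$ is the stated $V^*$, and it is at least $(1-p)\mathbb E\varphi^2>0$.

**Attainment.** Let $m_0$ be the control count, and define
$$\widehat\tau_T=\frac{q_0}{q_1m_0}\sum_{\text{records in arm }1}W_i-\overline W_0,\qquad
\widehat\sigma_T^2=\frac{q_0^2}{m_0^2}\sum_{\rm log}\widehat\varphi_i^2,\qquad L=\widehat\tau_T-z_\alpha\widehat\sigma_T .$$
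Here $\widehat\varphi_i$ is $\varphi(O_i)$ with $\widehat\tau_T$ in place of $\tau_P$. Let $\varphi_i$ use $\tau$ instead.

On an intact log, $\widehat\tau_T-\tau=(q_0/m_0)\sum_i\varphi_i$ and $\sum_i\mathbb E\varphi_i=0$. Also $m\widehat\sigma_T^2=\langle\mathbb E\varphi_i^2\rangle+o_P(1)$, and this average is at least both $\langle\mathrm{var}\,\varphi_i\rangle$ and $1/B$. Along subsequences on which the variance converges, Lyapunov's theorem gives validity, or Chebyshev's inequality does if the limit is zero. When $W(1)=W(0)$, every $\mathbb E\varphi_i$ is zero, so $L$ attains (3).

It remains to allow loss. Let $\Sigma$ be the total outcome lost from arm 1.

- If $\Sigma\le m^{2/3}$, then $\widehat\tau_T$ decreases by $o_P(1)$. By Condition 1, the lost sum of squares is at most $\Sigma(Bm)^{1/4}=o(m)$. Thus $m\widehat\sigma_T^2$ changes by $o_P(1)$, and $L$ increases by at most $o_P(m^{-1/2})$.
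- If $\Sigma>m^{2/3}$, then, outside an event of vanishing probability, $\widehat\tau_T$ falls by at least a constant times $m^{-1/3}$, and $L\le\widehat\tau_T<\tau$.

Hence $L$ is shielded. ∎
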